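# Structural Drift and the Critical Penalty in Forest-Learning Estimation of Distribution Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

An estimation of distribution algorithm (EDA) which learns dependencies is subject to drift in its graph as well as in its probabilities. This paper determines the effect on the population size $N$ for the EDA which fits a forest by penalised likelihood, under truncation selection and Gaussian evaluation noise of standard deviation $\sigma\to\infty$. There is a transition just below the penalty of the Bayesian information criterion (BIC). With BIC and $\sigma\log^2\sigma\le N\le\sigma^2/\log\sigma$, the algorithm behaves like the univariate EDA for $O(\sigma)$ generations on every fixed fitness function, and it fails on a three-bit chain. If the penalty is lowered by a suitable multiple of $\log\log N$, a population of $\sigma\,\mathrm{polylog}\,\sigma$ solves every fixed forest-structured problem with a unique optimum. The number of evaluations is then optimal up to logarithms. Much smaller penalties let spurious edges lock out the true ones after a period without selection. If such a period may last up to $\sigma^\tau$ generations, $1<\tau<2$, and the penalty is $\lambda$ times that of BIC, the population needed to solve all these problems with probability tending to one has exponent $\min(\tau+2,\tau/\lambda)$ in $\sigma$ for $\lambda<1$, and exponent $2$ for $\lambda\ge1$.

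**Keywords**

Estimation of distribution algorithms, genetic drift, structure learning, Bayesian information criterion, population sizing, noisy optimisation.

## 1 Introduction

An EDA searches by fitting a probability model to good solutions and sampling new solutions from it. Many EDAs also choose which variables depend on which, by maximising a likelihood with a penalty for each dependency. Shapiro (2005) showed that sampling errors accumulate in the parameters of the model, an effect called drift. He studied the population sizes needed to overcome it in the univariate algorithm UMDA. He ended by asking how the population must scale when dependencies are learnt, and gave one argument that drift should then matter less and another that it should matter more.

This paper answers the question for forest models under strong evaluation noise. Drift in the graph can both help and harm. An edge admitted by chance influences the next sample, and so tends to be admitted again. A true edge can therefore collect evidence over many generations, although no single generation could detect it. A false edge can grow by the same mechanism until it blocks a true one.

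The penalty $\kappa$ per edge, measured in units of twice the log-likelihood, decides which effect prevails. Let the noise have standard deviation $\sigma$, and let selection be absent for up to $\sigma^\tau$ initial generations, with $1<\tau<2$. To solve every fixed forest-structured problem with a unique optimum, with probability tending to one, the population must have the following exponent in $\sigma$.

| Penalty $\kappa$ | Exponent |
|---|---|
| bounded (no penalty, AIC, a likelihood-ratio test at a fixed level) | $\tau+2$ |
| $\lambda\log N$ with $0<\lambda<1$ | $\min(\tau+2,\ \tau/\lambda)$ |
| $\log N-B\log\log N$, for a suitable constant $B$ | $\tau$ |
| $\lambda\log N$ with $\lambda\ge1$ (BIC is $\lambda=1$) | $2$ |

For $\tau$ near 1, the usual choices need a cubic or a quadratic population, while a slight change to BIC needs a nearly linear one. Drift in the marginals already forces the exponent $\tau$, so at that penalty learning the graph does not raise the exponent. The lower bounds are for fixed string length. The upper bounds also allow the length to grow, at the polynomial cost specified in Theorem 3.

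## 2 Theoretical Issues involving Structure Learning

A string is a vector $x\in\{-1,1\}^L$, and its fitness $f(x)$ is to be maximised. A *forest problem* has the form

$$f(x)=\sum_i h_ix_i+\sum_{ij\in F}J_{ij}x_ix_j, \tag{1}$$

where $F$ is a forest unknown to the algorithm and each $J_{ij}\ne0$. The pairs in $F$ are *true*. The other pairs are *spurious*, and we put $J_e=0$ for them. Logarithms are natural.

Drift is well understood for univariate models. Doerr and Zheng (2020) gave sharp bounds on its time scale, Friedrich et al. (2017) analysed the compact genetic algorithm under Gaussian noise, and Krejca and Witt (2020) survey the area. Shapiro (2006) extended his calculation of the loss of variance to a class of multivariate EDAs. That calculation concerns single bits and does not describe the graph. What is known about the graphs built during a run is largely experimental; see, for example, Radetic and Pelikan (2010) and Doerr and Krejca (2023).

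The established population-sizing models for structure learning are those of Pelikan et al. (2002) and Yu et al. (2007). They treat the rest of the problem as Gaussian noise and require a dependency to be visible in one selected population. This gives a population roughly proportional to the variance of the noise. For decisions between building blocks, the analogous single-generation estimate (Goldberg et al., 1992) was reduced from the variance to the standard deviation by the gambler's ruin model of Harik et al. (1999). We determine when the same reduction is available for the graph.

The learner studied here is that of Chow and Liu (1968), with a penalty added. Baluja and Davies (1997) introduced dependency trees into optimisation. The BIC penalty (Schwarz, 1978) has been used in EDAs since Etxeberria and Larrañaga (1999).

## 3 Drift and Scaling of the Structure

This section is heuristic. It explains the results, and the proofs do not rely on it.

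### 3.1 An edge as a Markov process

For a distribution $p$ and a pair $e$, let $I_e(p)$ be the mutual information of the two bits. Put

$$g_e(p)=\pm\sqrt{2I_e(p)},\qquad Z_e(p)=\sqrt N\,g_e(p),$$

with the sign of their covariance. An edge is eligible when its empirical statistic satisfies $|Z_e|>\sqrt\kappa$. For independent bits, this has probability of order

$$q=\frac{e^{-\kappa/2}}{1+\sqrt\kappa}. \tag{2}$$

While the edge is in the model, its statistic is inherited, and each generation adds a nearly standard normal error. When the statistic falls below the threshold, it is reset to zero. Selection of strength $s$ gives a true edge a bias of order $a=s\sqrt N$ per step. The process resembles the cumulative sum test of Page (1954).

An unbiased walk started at the threshold survives $n$ steps with probability about $n^{-1/2}$. A given spurious edge is therefore present at generation $T$ with probability about $q\sqrt T$, until the forest is full.

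A walk with small bias $a$ survives for ever with probability about $a$. The search takes about $1/s$ generations, so the expected number of lasting admissions of a true edge is about $qa/s=q\sqrt N$. The strength of selection has cancelled.

### 3.2 Choosing the penalty

To learn the true edges and avoid the spurious ones in a run of $T$ generations, we need

$$\frac1{\sqrt N}\ll q\ll\frac1{\sqrt T}. \tag{3}$$

This window opens when $N\gg T$, which is also the condition for drift in the marginals to be small. BIC has $q\asymp(N\log N)^{-1/2}$, just outside the window.

Shapiro's detailed balance principle suggests why BIC comes so close. Consider a prior which gives comparable weight to the presence and absence of an edge. A fraction of about $N^{-1/2}$ of the range of $Z_e$ lies within one step of the threshold. A chain in balance with this prior must therefore admit edges at a rate of about $N^{-1/2}$.

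## 4 Case Study: the Forest EDA

**Algorithm 1** (forest EDA with penalty $\kappa\ge0$). Start with the uniform distribution $p_0$ and the empty forest $G_0$. In generation $t$:

1. Sample $2N$ strings from $p_t$. For each, observe $f(x)$ plus independent $\mathcal N(0,\sigma^2)$ noise.
2. Select the $N$ strings with the largest observed values. Let $\hat p$ be their empirical distribution.
3. Go through the pairs with $|Z_e(\hat p)|>\sqrt\kappa$ in decreasing order of $|Z_e(\hat p)|$, breaking ties uniformly at random. Put each into $G_{t+1}$ unless it closes a cycle.
4. Let $p_{t+1}$ be the distribution which is Markov on $G_{t+1}$ and agrees with $\hat p$ on its vertices and edges.

Steps 3 and 4 maximise twice the log-likelihood minus $\kappa$ times the number of edges. Under noise, the optimum must be identified as well as sampled. The algorithm *returns* the first string to which its model gives probability at least $0.95$. Statements about $p_t$ refer to the chain continued past this time.

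We allow an *idle period*: in the first $T_0$ generations, $f$ is replaced by zero. This represents variables which stay neutral while another part of a problem is being solved. Throughout, $q$ is given by (2), and

$$s=\frac{\sqrt{2/\pi}}{\sigma},\qquad a=s\sqrt N,\qquad \ell=\kappa+\log N.$$

Fix $1<\tau<2$. A choice $N=N(\sigma)$ is *reliable* if, for every fixed forest problem with a unique optimum, the probability of returning the optimum tends to 1 as $\sigma\to\infty$, uniformly over $T_0\le\sigma^\tau$. Let $\gamma$ be the infimum of the $c$ for which some reliable choice has $N=O(\sigma^c)$.

**Theorem 1.**

1. *If $\kappa=\lambda\log N+O(1)$, then $\gamma=\min(\tau+2,\tau/\lambda)$ for $0\le\lambda<1$, and $\gamma=2$ for $\lambda\ge1$. Here $\tau/0=\infty$.*
2. *There is an absolute constant $B$ such that, for $\kappa=\log N-B\log\log N$, the choice $N=\lceil\sigma^\tau\log^{2B}\sigma\rceil$ is reliable. If $T_0=0$, then $N=\lceil\sigma\log^{2B}\sigma\rceil$ suffices, and the optimum is returned within $O(\sigma^2\log^{2B}\sigma)$ evaluations with probability tending to 1.*
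3. *No penalty has $\gamma<\tau$.*

The number of evaluations in part 2 is optimal among all algorithms, up to logarithms. One evaluation contributes $O(\sigma^{-2})$ to the Kullback–Leibler divergence between the observations under $f$ and under $-f$, so $\Omega(\sigma^2)$ evaluations are needed to tell these problems apart.

Theorem 1 is deduced in section 4.5 from four results about the dynamics.

### 4.1 The forest EDA on a flat landscape

Without selection, the graph passes from empty to full at about $q^{-2}$ generations.

**Theorem 2.** *Let $f=0$, $T\ge1$ and $N\to\infty$.*

1. *If $L\le N$ and $N\ge T\ell^4$, then $\Pr(G_T\ne\emptyset)=O(L^2q\sqrt T+N^{-10})$.*
2. *Fix $L$ and $\varepsilon>0$. If $N/T$ and $q^2T$ are both at least $N^\varepsilon$, then with probability tending to 1, $G_T$ is a spanning tree whose edges all satisfy $|Z_e(p_T)|\ge\sqrt T/\log N$.*

The proof is in appendix B. In part 2, the marginals have hardly moved, yet every edge is overwhelmingly significant by the standards of a single sample.

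### 4.2 The forest EDA and forest problems

Let $\pi_r(x)\propto e^{rf(x)}$ be the Boltzmann distribution of the problem (1), and let $W=\max_i(|h_i|+\sum_j|J_{ij}|)$. Given $\beta\ge1$, let $\Lambda$ be any number with

$$\Lambda\ge\max\Big(100,\ L,\ W,\ \max_{e\in F}|J_e|^{-1},\ \beta,\ e^{\beta W},\ \kappa,\ \log N\Big).$$

**Theorem 3.** *There is an absolute constant $A$ with the following property. Put $\delta=\Lambda^{-A}$ and $T=T_0+\sigma$. Suppose that $T/\delta^2\le N\le\sigma^4$ and that one of these conditions holds:*

- *(a) $\dfrac1{\delta\sqrt N}\le q\le\dfrac\delta{\sqrt T}$ and $N\le\delta^2\sigma^2$;*
- *(b) $N\ge\sigma^2/\delta^2$ and $q\sqrt{T_0}\le\delta$;*
- *(c) $N\ge\sigma^2(1+T_0)/\delta^2$.*

*Then, with probability at least $1-1/\Lambda$, the model $p_t$ is within $1/\Lambda$ of $\pi_{s(t-T_0)^+}$ in total variation for all $t\le T_0+\beta/s$.*

The main case is (a), which is the window (3). There the signal in any one generation is far below the sampling error. In cases (b) and (c), one generation is enough to find $F$. If $W$ and $1/|J_e|$ are bounded and $\beta=O(\log L)$, then $\Lambda$ can be taken polynomial in $L$ and $\ell$.

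The proof is in appendix C. It shows that the true edges enter while the model is still nearly uniform, and that the natural parameters then move almost in a straight line.

### 4.3 The forest EDA and the BIC penalty

Extend $f$ multilinearly to $[-1,1]^L$. The *UMDA flow* is the solution of

$$\frac{dm_i}{dr}=(1-m_i^2)\,\partial_if(m),\qquad m(0)=0. \tag{4}$$

**Theorem 4.** *Fix $\beta$ and any function $f$ on $\{-1,1\}^L$. Let $T_0=0$, $\sigma\to\infty$ and $\sigma\log^2\sigma\le N\le\sigma^2/\log\sigma$. Suppose that $q\sqrt N\to0$, as holds for $\kappa\ge\log N-O(1)$. Then, with probability $1-O(q\sqrt N+N^{-10})$, the model $p_t$ is within $o(1)$ of the product distribution with means $m(st)$, for all $t\le\beta/s$.*

The proof is in appendix D. To turn this into a failure, take $L\ge3$ and

$$f^\circ(x)=-\tfrac45x_1+\big(x_1+\tfrac12\big)(x_2+x_3)+\sum_{i\ge4}x_i.$$

This is a forest problem whose unique optimum is the string of all ones.

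Along its flow, $m_2=m_3$. With $u_i=\operatorname{artanh}m_i$, we have $u_1'=2m_2-\frac45$ and $u_2'=m_1+\frac12$. Differentiation then shows that

$$\tfrac12u_1+\log\cosh u_1=2\log\cosh u_2-\tfrac45u_2$$

at all times. The left side always exceeds $-0.131$, whereas the right side is below $-0.15$ at $m_2=0.3$. Hence $m_2<0.3$ and $u_1'<-0.2$ for ever. It follows that $m_1\le0$ throughout, and that the flow converges to $(-1,-1,-1,1,\dots,1)$.

A run which follows this flow up to a large enough constant $\beta$ returns a wrong string. Under the conditions of Theorem 4, that happens with probability tending to 1.

### 4.4 The forest EDA and small penalties

**Theorem 5.** *Fix $L\ge5$ and $\varepsilon>0$, and let $\sigma\to\infty$. Suppose that $T_0/\sigma$, $N/T_0$, $q^2T_0$ and $\sigma^2T_0/N$ are all at least $N^\varepsilon$. Then on $f^\circ$ the algorithm returns a wrong string with probability at least $\frac14(1-4/L)-o(1)$.*

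The idle period leaves spurious correlations of size about $\sqrt{T_0/N}$. An absent true edge offers only one generation's signal, of size $1/\sigma$. To displace a spurious edge it needs $N$ of order $T_0\sigma^2$, the product of the population sizes for drift and for detection. The proof is in appendix D.

### 4.5 The scaling of the population size

*Proof of Theorem 1.* For a fixed problem, choose $\beta$ so that $\pi_r$ gives the optimum probability at least $0.97$ for $r\ge\beta-1$. No other string has probability above $1/2$ under any $\pi_r$ with $r\ge0$. The conclusion of Theorem 3 therefore implies that the optimum is returned.

For the upper bounds in part 1, take $\Lambda=\log^2N$ and $N=\lceil\sigma^c\rceil$, with $c$ slightly above the claimed exponent. Use case (a) if that exponent is below 2, case (c) if it equals $\tau+2$, and case (b) otherwise.

For part 2, take $\Lambda=\log N$ and $B=2A+2$. Then $q\sqrt N\asymp(\log N)^{A+1/2}$ and $q\sqrt T=O((\log N)^{-A-3/2})$, so case (a) applies.

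For the lower bounds, first suppose that $N\le\sigma^\tau/\log\sigma$, and take $T_0=\lfloor\sigma^\tau\rfloor$. The fitted model preserves the empirical means. As in Shapiro (2005), the expected variance of each bit is therefore multiplied by $1-1/N$ in each idle generation. With probability tending to 1, the algorithm returns a string during the idle period, and by symmetry this string is uniformly distributed. This proves part 3.

Now suppose that $\sigma^\tau/\log\sigma<N=O(\sigma^c)$, with $c$ below the claimed exponent. If $\lambda\ge1$, apply Theorem 4 to $f^\circ$. If $\lambda<1$, choose $\tau'\in(1,\tau)$ with $c<\min(\tau'+2,\tau'/\lambda)$, and apply Theorem 5 with $T_0=\lfloor\sigma^{\tau'}\rfloor$. $\square$

## 5 Conclusions and Future Work

A model selection rule used repeatedly on its own samples behaves differently from the same rule used once. For the forest EDA under strong noise, a significance level between $N^{-1/2}$ and $T^{-1/2}$ lets weak dependencies accumulate while keeping spurious ones out. The common penalties lie outside this window, and in the setting of Theorem 1 each costs a polynomial factor in the population size.

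The results have several limits. The noise and the idle period are imposed on the algorithm, and we have not derived them from the dynamics of other bits. The constants $A$ and $B$ are not optimised. For BIC, the exceptional probability in Theorem 4 is bounded only by $O((\log\sigma)^{-1/2})$, so the transition may be gradual at practical sizes. Theorem 5 gives a constant probability of failure, and it needs an idle period.

The main open question concerns networks with several parents. Adding a parent may then add several parameters at once, so the walk of section 3.1 becomes multidimensional. From three dimensions on it is transient. We expect that the best penalty is then no longer proportional to the number of parameters.

## A One generation, and the life of an edge

In the appendices, $N$ is large, $L\le N$, and at most $N$ generations are considered. Also $s\|f\|\le1$, where $\|f\|=\max|f|$. The standard normal upper tail is $\bar\Phi$.

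**Selection.** Write $p=p_t$ and $p'\propto pe^{sf}$. Let $\Theta$ be the $(N+1)$th largest observed value. Given $\Theta$, the selected strings in random order are independent, with law

$$p^*(x)\propto p(x)\,\bar\Phi\big((\Theta-f(x))/\sigma\big).$$

Except with probability $N^{-20}$, we have $|\Theta|/\sigma\le\|f\|/\sigma+O(\sqrt{\log N/N})$. Since $\log\bar\Phi(v)=-\log2-\sqrt{2/\pi}\,v+O(v^2)$, it follows that

$$p^*(x)/p'(x)=1+O(s^2\|f\|^2+\log N/N). \tag{5}$$

In an idle generation, $p^*=p'=p$.

**Sampling.** The *table* of a pair is its $2\times2$ marginal. Suppose that all table entries are at least $\mu$. Constants in this appendix may depend on $\mu$, and up to equation (7) they are polynomial in $1/\mu$.

Write the entries of a table as $w_c\pm D$, where $w$ is the product table with the same margins and the sign is positive on the diagonal. Taylor's formula gives

$$I=D^2H,\qquad H=\int_0^1(1-v)\sum_c\frac{dv}{w_c\pm vD}.$$

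Thus $g=D\sqrt{2H}$ has bounded first and second derivatives. The correlation coefficient and the *coupling*

$$K_{uv}=\tfrac14\sum_{x_u,x_v}x_ux_v\log p(x_u,x_v)$$

have the same sign as $g$ and are within constant factors of it.

Let $\psi$ be a mean, a $g_e$, or the logarithm of a one-bit or two-bit marginal probability. Hoeffding's inequality and Taylor's formula give, except with probability $N^{-20}$,

$$\psi(\hat p)=\psi(p^*)+\zeta/\sqrt N+O(\log N/N). \tag{6}$$

Given the past and $\Theta$, the linear term $\zeta$ is $N^{-1/2}$ times a sum of $N$ independent, identically distributed, bounded, centred variables. It is thus a sub-Gaussian martingale difference. Its sum over any given $n$ consecutive generations is $O(\sqrt{n\log N})$, except with probability $N^{-20}$. For $\psi=g_e$ we call this term $\xi_e$, so that

$$Z_e(\hat p)=Z_e(p^*)+\xi_e+O(\log N/\sqrt N),\qquad \operatorname{Var}\xi_e=1+O(|g_e(p^*)|). \tag{7}$$

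The variance is 1 at a product table, because each summand is then the product of the two standardised bits.

The union of these failures over all pairs and time intervals is the *exceptional event*. It has probability $O(N^{-10})$, and pathwise estimates are asserted outside it. Probability estimates are applied to the martingale terms, without conditioning on this event. If the standing bounds on $p^*$ in an argument ever fail, we continue those terms with independent standard normal variables.

We also use Pinsker's inequality and the fact that deleting edges from a forest distribution, while keeping the other tables, costs a Kullback–Leibler divergence equal to the sum of their mutual informations.

**Lemma 1.** *Let $p^\circ$ be Markov on $G_t$, with table entries at least $\mu$. Suppose that $|Z_e(\hat p)-Z_e(p^\circ)|\le\Delta$ for all pairs. Put $Z_0=\sqrt\kappa+3\Delta/\mu$, and call an edge of $G_t$ weak if $|Z_e(p^\circ)|\le Z_0$. Then only weak edges can be dropped. The endpoints of a new edge are either disconnected in $G_t$ or joined by a path containing a weak edge. In particular, a new edge has $|Z_e(\hat p)|\le Z_0+\Delta$.*

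*Proof.* Let $e\in G_t$, and consider the cut formed by the component of $G_t-e$ containing one endpoint of $e$. Any other pair $e'$ across this cut is either independent under $p^\circ$, or joined by a path containing $e$ and a further edge.

The channel along that further edge outputs a uniform bit with probability $2\mu$ and otherwise applies some other channel. Convexity and data processing give $I_{e'}\le(1-2\mu)I_e$, so $|Z_{e'}(p^\circ)|\le(1-\mu)|Z_e(p^\circ)|$. If $e$ is not weak, it is therefore eligible and is the unique empirical maximum across the cut. Step 3 keeps it.

If a new edge has connected endpoints, some edge on their path must have been dropped. Data processing gives the last claim. $\square$

**Lemma 2.** *Let $S_j$ be a martingale from $0$ whose differences $\xi$ have conditional variance at least $1/2$ and bounded conditional expectation of $e^{|\xi|}$.*

1. *For $y>0$ and $d\ge0$, $\Pr(y+S_j+dj>0\text{ for all }j\le n)=O((1+y)(d+n^{-1/2}))$.*
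2. *For $0<d\le1$, $\Pr(1+S_j+dj>0\text{ for all }j)=\Omega(d)$.*
3. *For $0<y\le1<R$, the walk $y+S_j$ leaves $(0,R)$ in expected time $O(R^2)$, and leaves at the top with probability $\Omega(y^2/R^2)$.*

*Proof.* The assumptions give $1+c\theta^2\le\mathbb Ee^{-\theta\xi}\le1+C\theta^2$, conditionally, for $0<\theta\le\frac12$.

For part 1, put $\theta=C_0(d+n^{-1/2})$ with $C_0$ large. We may assume that $\theta\le\frac12$. Let $Y_j=y+S_j+dj$, and let $\nu$ be the smaller of $n$ and the first time at which $Y_j\le0$. Put

$$U=\mathbb Ee^{-Y_\nu/2},\qquad V=\mathbb E\sum_{j<\nu}e^{-Y_j/2}.$$

Since $\mathbb Ee^{-(\xi+d)/2}\ge1+c'$, we have $U\ge c'V$. Also

$$U^2\le\mathbb Ee^{-Y_\nu}\le\mathbb E\sum_{j<\nu}e^{-Y_{j+1}}=O(V).$$

Hence $U=O(1)$. By the choice of $\theta$, the process $e^{-\theta Y_j-j/n}$ is a submartingale. Let $P$ be the survival probability. Optional stopping and $e^{\theta x}\le1+2\theta e^{x/2}$ give

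$$1-\theta y\le P/e+(1-P)+2\theta U,$$

which proves part 1.

For part 2, $e^{-cd(1+S_j+dj)}$ is a supermartingale when $c$ is small. The probability of reaching zero is thus at most $e^{-cd}$.

For part 3, let $Y_j=y+S_j$ and let $\nu$ be the exit time, truncated at any finite time. Bounding the last squared step by $(\sum_{j\le\nu}\xi_j^4)^{1/2}$ gives

$$\tfrac12\mathbb E\nu\le\mathbb EY_\nu^2\le2R^2+O(\sqrt{\mathbb E\nu}).$$

Both expectations are therefore $O(R^2)$, also without truncation. Finally, $y=\mathbb EY_\nu\le(\Pr(Y_\nu\ge R)\,\mathbb EY_\nu^2)^{1/2}$. $\square$

An edge is *born* when it enters the forest or its statistic changes sign. Its *age* is the time since its last birth. A generation is *quiet* if the table entries of $p_t$ are at least $\mu$, all its edges have $|g_e|\le1/\ell$, and $Z_e(p^*)-Z_e(p_t)=O(\ell^{-1/2})$ for all pairs.

**Lemma 3.** *Let $\mu$ be fixed and $\ell^4\le N$.*

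1. *In a quiet generation, $\Pr(\pm\xi_e>x)\asymp\bar\Phi(x)$ for $0\le x=O(\sqrt\ell)$. A birth of $e$ with sign $\omega$ requires $\sqrt\kappa<|Z_e(\hat p)|\le\omega\xi_e+O(\ell^{-1/2})$.*
2. *Suppose that $|Z_e(\hat p)-Z_e(p_t)-\xi_e|\le d$ in every generation. The probability that $e$ is born at a given time and reaches age $n$, through quiet generations and outside the exceptional event, is $O(q(d+(n+1)^{-1/2}))$.*

*Proof.* We use Cramér's theorem for bounded variables (Feller, 1943). For a standardised sum of $N$ independent, identically distributed variables, the ratio of the upper tail to $\bar\Phi(x)$ tends to 1 for $0\le x=o(N^{1/6})$, uniformly over laws whose standardised summands have a common bound. Here the variance is $1+O(1/\ell)$, which changes the tail by only a constant factor in the stated range.

If a new edge has connected endpoints, Lemma 1 gives a path of at least two edges, one of which has $|Z|=O(\sqrt\ell)$. Correlation coefficients of bits multiply along a Markov path, and the other edges have $|g|\le1/\ell$. Thus $|Z_e(p_t)|=O(\ell^{-1/2})$. For disconnected endpoints $Z_e(p_t)=0$, and for a change of sign $\omega Z_e(p_t)<0$. Equation (7) now gives part 1.

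Let $y=\omega\xi_e+C\ell^{-1/2}-\sqrt\kappa$ bound the overshoot at birth. Outside the exceptional event, $y=O(\sqrt\ell)$. On this range, part 1 gives $\mathbb E[1+y;\ y>0]=O(q)$. To reach age $n$, the edge needs the walk started at $y$, with steps $\omega\xi_e+d$, to remain positive. Apply Lemma 2(1). $\square$

## B Proof of Theorem 2

The hypotheses of part 2 imply $\kappa\le\log N$, so $N\ge T\ell^4$ in both parts. While all table entries are at least $1/8$, Lemma 1 shows that an edge enters with $|Z|=O(\sqrt\ell)$. Summing (6) and (7), and using data processing for the pairs outside the forest, gives

$$|\mathbb E_{p_t}x_i|,\ |g_e(p_t)|=O\big(\sqrt{T\ell/N}\big)\qquad(t\le T). \tag{8}$$

This is $O(\ell^{-3/2})$. By induction, the entries stay above $1/8$ and every generation is quiet. Part 1 follows by summing Lemma 3(2) over pairs and ages, with $d=O(\log N/\sqrt N)$.

For part 2, fix a cut. Let $R_t$ be the largest value of $|Z_e(p_t)|-\sqrt\kappa$ among the edges of $G_t$ crossing it. If there are none, put $R_t=0$ and call $t$ *vacant*. By step 3 of the algorithm, $R_{t+1}$ is the maximum of $(|Z_e(\hat p)|-\sqrt\kappa)^+$ over all crossing pairs.

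At a time which is not vacant, let $\chi_t$ be $\xi_e$ multiplied by the sign of $Z_e(p_t)$, for an edge attaining $R_t$. Then $R_{t+1}\ge R_t+\chi_t-d$. At a vacant time put $\chi_t=0$. Then $R_{t+1}\ge(|\xi_e|-d-\sqrt\kappa)^+$ for any fixed crossing pair, and this lower bound has conditional mean $\Omega(q/\sqrt\ell)$ by Lemma 3(1).

Let $S_t=\sum_{j<t}\chi_j$. Outside the exceptional event, the lower bounds at vacant times sum to at most $R_T+|S_T|+dT$. Take expectations, using (8) and $\mathbb E|S_T|=O(\sqrt T)$. The exceptional event contributes $o(1)$, by the Cauchy–Schwarz inequality. The expected number of vacant times is therefore $O(\ell\sqrt T/q)=o(T)$.

Consequently, the sum of the conditional variances up to time $t$ is $t+o(T)$ in probability, uniformly in $t\le T$. The exponential moments give Lindeberg's condition. By the martingale invariance principle (Hall and Heyde, 1980), $S_{\lfloor Tr\rfloor}/\sqrt T$ converges to Brownian motion on $[0,1]$. Moreover,

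$$R_T\ge S_T-\min_{t\le T}S_t-dT,\qquad dT=o(\sqrt T).$$

Brownian motion almost surely ends above its minimum, so $\Pr(R_T\ge\sqrt T/\log N)\to1$.

There are boundedly many cuts, so this holds for all of them together. Thus $G_T$ is a spanning tree, and each of its edges is the only one crossing some cut. $\square$

## C Proof of Theorem 3

Here $O^*$ hides a factor $\Lambda^C$, where $C$ is absolute and independent of $A$. We choose $A$ last. In all three cases $s\le\delta$. By (8), the idle period leaves every mean and every $g_e$ of size $O^*(\sqrt{T_0/N})=O^*(\delta)$. In cases (a) and (b), Theorem 2 gives $G_{T_0}=\emptyset$ except with probability $O^*(\delta)$, and we assume this event.

### Step 1: after the structure has been found

Call a time $t_1\ge T_0$ *ready* if:

- $F\subseteq G_{t_1}$;
- $\operatorname{sign}(J_e)Z_e(p_{t_1})\ge\Lambda^{C_1}(1+1/a)$ for every $e\in F$, where $C_1$ is a large absolute constant;
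- $s(t_1-T_0)$, all means and all $g_e$ are $O^*(\delta)$.

We show that, from a ready time on, $F\subseteq G_t$ and $p_t$ is within $O^*(\delta)$ of $\pi_{s(t-T_0)}$.

Assume inductively that $F\subseteq G_t$ and that this distance is at most $\Lambda^{-8}$. Under $\pi_r$ with $r\le\beta$, each value of a bit has conditional probability at least $e^{-2\beta W}/2$ given the others. We may therefore take $\mu=\Lambda^{-5}$.

Since $F\subseteq G_t$, the distribution $p'$ is Markov on $G_t$, with couplings $K_e(p_t)+sJ_e$. By (5) and (6), every $e\in G_t$ satisfies

$$K_e(\hat p)=K_e(p_t)+sJ_e+\zeta/\sqrt N+O^*(s^2+1/N). \tag{9}$$

As $N\le\sigma^4$, Lemma 1 applies to $p^\circ=p'$ with $\Delta$ and $Z_0$ both $O^*(1)$.

For a true edge, the error in (9) is at most $s|J_e|/2$. Over $n$ generations, $\sqrt N\operatorname{sign}(J_e)K_e$ therefore changes by at least

$$an/(2\Lambda)-O^*(\sqrt n)\ge-O^*(1/a).$$

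For large $C_1$, the edge never becomes weak, so $F\subseteq G_{t+1}$.

A spurious edge either was present at $t_1$ or enters with $|Z|=O^*(1)$. There are $O^*(\sigma)$ generations, so by (9) its coupling remains

$$O^*\big(\delta+\sqrt{\sigma/N}+s+\sigma/N\big)=O^*(\delta).$$

Let $\tilde p_t$ be the distribution obtained by deleting the spurious edges. It is within $O^*(\delta)$ of $p_t$.

Let $\vartheta_t$ be the vector of coefficients of $x_i$ and $x_ix_j$ in $\log\tilde p_t$. These are linear combinations of logarithms of the marginals on the vertices and edges of $F$. Tilting $\tilde p_t$ by $e^{sf}$ adds exactly $s(h,J)$ to $\vartheta_t$. Tilting $p_t$ instead changes those marginals by the same amounts, up to $O^*(s\delta+s^2)$. Hence

$$\vartheta_{t+1}=\vartheta_t+s(h,J)+\zeta/\sqrt N+O^*(s\delta+s^2+1/N).$$

Summing gives $\vartheta_{t+1}=s(t+1-T_0)(h,J)+O^*(\delta)$. For large $A$, this closes the induction.

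It remains to find a ready time before which the model stays within $O^*(\delta)$ of uniform.

### Step 2: cases (b) and (c)

At the uniform distribution, the derivative of $g_e$ under tilting by $f$ is $J_e$. If $p$ is within $\eta$ of uniform and has table entries at least $1/8$, then (5) gives

$$Z_e(p^*)-Z_e(p)=a\big(J_e+O^*(\eta+s+\sigma/N)\big). \tag{10}$$

In case (b), $Z_e(p_{T_0})=0$ for all pairs. In case (c), $|Z_e(p_{T_0})|=O^*(\sqrt{T_0})=O^*(a\delta)$. In both cases $a=\Omega(1/\delta)$. The first active generation therefore has $Z_e(\hat p)=a(J_e+O^*(\delta))$ for every pair.

The true edges are eligible and come first in step 3, so all are admitted. The time $T_0+1$ is ready.

### Step 3: case (a)

Put $M=q\sqrt N$. The hypotheses give

$$M\ge1/\delta,\qquad a\le\delta,\qquad s\le1/M,\qquad \sqrt{T/N}\le1/M,\qquad q/a=O(\delta^3).$$

Consider the first $T_1=\lceil\Lambda^{C_2}/(qa)\rceil$ active generations, where $C_2$ is a large absolute constant. Then $sT_1=O^*(1/M)$, so $T_1\le\sigma$.

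Selection changes each mean and each $g_e$ by $O^*(s)$ per generation. The induction used for (8) shows that all of them remain $O^*(sT_1+\sqrt{T/N})=O^*(1/M)$. These generations are therefore quiet with $\mu=1/8$, and Lemma 1 applies to $p_t$ with $Z_0=O(\sqrt\ell)$. By (7) and (10),

$$Z_e(\hat p)=Z_e(p_t)+\xi_e+a\big(J_e+O^*(1/M)\big). \tag{11}$$

*Spurious edges are rare.* Apply Lemma 3(2) with $d=O^*(a/M)$, and sum over pairs and ages. At any given time in this phase, a spurious edge is present with probability

$$O^*\big(qT_1a/M+q\sqrt{T_1}\big)=O^*(\delta).$$

*Young true edges are rare.* By (11), a true edge of age $n$ has

$$\operatorname{sign}(J_e)Z_e\ge an/(2\Lambda)-O^*(\sqrt{n+1}).$$

It meets the second condition for readiness once $n\ge n_0$, for a suitable $n_0=O^*(a^{-2})$. By Lemma 3(2) with $d=O^*(a)$, the probability that some true edge is present with age below $n_0$ at a given time is $O^*(q/a)=O^*(\delta)$.

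*Missing true edges are rare.* Fix $e\in F$ and put $\omega=\operatorname{sign}J_e$. Call $t$ an *opportunity* if $G_t\subseteq F$ and $e\notin G_t$. At such a time $Z_e(p_t)=0$.

Say that a pair $e'$ raises an *alarm* if $|\xi_{e'}|>\sqrt\kappa-C\ell^{-1/2}$. By Lemma 3(1), for a suitable $C$ every birth requires an alarm, and each alarm has conditional probability $O(q)$. Starting from an opportunity, consider three successive events.

1. In the first generation, $\omega\xi_e>\sqrt\kappa+\ell^{-1/2}$ and no spurious pair raises an alarm. The inequality has probability $\Omega(q)$. For $e'\ne e$, the covariance of $\xi_e$ and $\xi_{e'}$ is $O^*(1/M)$, since it vanishes at the uniform distribution. Cramér's theorem applied to $(\xi_e\pm\xi_{e'})/\sqrt2$ bounds the probability of simultaneous alarms by $O(e^{-\kappa})=O^*(q^2)$. As $q\le\delta$, the whole event has probability $\Omega(q)$.

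2. The walk started at $\ell^{-1/2}$, with the subsequent steps $\omega\xi_e$, reaches $Z_0+1$ before zero, and no spurious pair raises an alarm meanwhile. By Lemma 2(3), this has conditional probability at least $\Omega(\ell^{-2})-O(L^2q\ell)=\Omega(\ell^{-2})$.

3. After that, the walk started at 1, with steps $\omega\xi_e+a/(2\Lambda)$, stays positive. By Lemma 2(2), this has conditional probability $\Omega(a/\Lambda)$.

Beyond the end of the phase, the steps are continued with independent normal variables.

By (11), the bias of $\omega Z_e$ is at least $a/(2\Lambda)$. During the first two events the forest stays inside $F$, so $e$ closes no cycle and is kept. During the third, it is kept by Lemma 1. Thus, outside the exceptional event, the three events force $e$ to be present at every later time of the phase. Their joint conditional probability is at least $\alpha=qa\Lambda^{-C_3}$, where $C_3$ does not depend on $C_2$.

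Outside the exceptional event, at most one opportunity can succeed in this way. The expected number of opportunities is therefore at most $2/\alpha$. Take $C_2=C_3+4$, sum over the true edges, and average over the phase. There is a deterministic time $t_1$ in the phase at which $G_{t_1}$ is a proper subset of $F$ with probability at most $2\Lambda^{-3}$.

Combining the three estimates, $t_1$ is ready except with probability $2\Lambda^{-3}+O^*(\delta)$. This is below $1/\Lambda$ for large $A$, and step 1 completes the proof. $\square$

## D Proofs of Theorems 4 and 5

Constants may now depend on $f$ and $\beta$. Both proofs use the following observation. While all edges have $|g_e|\le\eta$, the model is within $O(\eta)$ of a product distribution. By (5) and (6), its means $m^t$ in the active period satisfy

$$m_i^{t+1}=m_i^t+s\big(1-(m_i^t)^2\big)\partial_if(m^t)+\zeta/\sqrt N+O(s\eta+s^2+\log N/N).$$

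Suppose that $\eta\to0$ and $(T_0+\sigma)\log N/N\to0$. Gronwall's inequality then gives

$$m^t=m\big(s(t-T_0)\big)+o(1) \tag{12}$$

for as long as the bound on the edges holds and $t\le T_0+\beta/s$. The flow (4) stays in the interior of the cube on $[0,\beta]$. Hence all table entries remain above a constant $\mu$ during this time.

*Proof of Theorem 4.* The bounds on $N$ give $a=O((\log N)^{-1/2})$ and $\log N/\sqrt N=O(a)$. If $\kappa$ exceeds a sufficiently large multiple of $\log N$, then (7) shows that no edge ever enters, and (12) finishes the proof. We may therefore assume that $\ell\asymp\log N$.

Put $n=\lfloor\sigma/\log^2N\rfloor$. Until some edge exceeds age $n$, every edge has

$$|g_e|=O\Big(\sqrt{\ell/N}+ns+\sqrt{n\log N/N}\Big)=O\big((\log N)^{-3/2}\big).$$

By induction, these generations are quiet and (12) holds.

Apply Lemma 3(2) with $d=O(a)$, noting that $n^{-1/2}=O(a)$. There are $O(\sigma)$ possible times of birth and boundedly many pairs. The probability that any edge reaches age $n$ is therefore $O(\sigma qa)=O(q\sqrt N)$, apart from the exceptional event. $\square$

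*Proof of Theorem 5.* Put $\rho=\sqrt{T_0/N}$. By Theorem 2(2) and (8), with probability $1-o(1)$ the forest $G=G_{T_0}$ is a spanning tree whose couplings satisfy

$$\Omega(\rho/\log N)\le|K_e|\le O(\rho\sqrt{\log N}). \tag{13}$$

The law of the idle run is invariant under permutations of the bits and under sign flips. Each pair therefore lies in $G$ with probability at most $2/L$. With probability at least $1-4/L$, neither true pair, $12$ or $13$, is an edge.

We also require that, whenever a true pair is joined by a path of exactly two edges, their couplings have the same sign. Flipping bit 2 reverses this condition for the pair $12$ and leaves it unchanged for $13$. Flipping bit 3 does the converse. All the requirements thus hold together with probability at least $\frac14(1-4/L)-o(1)$.

We show by induction that, on this event, the tree, its signs and the bounds (13) persist for $\beta/s$ further generations, with adjusted constants.

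For an edge $e=uv$ of $G$, tilting by $e^{sf^\circ}$ changes $K_e$ by $s$ times the coefficient of $x_ux_v$ in $\mathbb E(f^\circ\mid x_u,x_v)$, up to $O(s^2)$. Let $b_{iu}$ be the coefficient of $x_u$ in $\mathbb E(x_i\mid x_u)$. The two sides of $e$ are conditionally independent, so

$$K_e(\hat p)=K_e(p_t)+s\sum_{ij}b_{iu}b_{jv}+\zeta/\sqrt N+O(s^2+\log N/N).$$

The sum is over the true pairs with $i$ on the side of $u$ and $j$ on the side of $v$. Both true pairs have $J_{ij}=1$.

Let $K_{\max}$ be the largest absolute coupling in the tree. A true pair at distance two contributes a term of size $O(K_{\max})$ to the sum, with the same sign as $K_e$. A more distant pair contributes $O(K_{\max}^2)$. Over the active period, the martingale and error terms accumulate to

$$O\big(\sqrt{\sigma\log N/N}+s+\sigma\log N/N\big)=o(\rho/\log N),$$

by the assumptions on $T_0/\sigma$ and $\sigma^2T_0/N$.

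Gronwall's inequality preserves the upper bound in (13). No $|K_e|$ can then fall below its value at $T_0$ by more than $O(\rho^2\log N)+o(\rho/\log N)=o(\rho/\log N)$. The signs and the lower bound are therefore preserved too.

Finally, Lemma 1 applies to $p_t$ with

$$Z_0=O(\sqrt{\log N}+a)=o(\sqrt{T_0}/\log N).$$

No edge of $G$ is weak, so the spanning tree is retained. This closes the induction.

Thus (12) holds throughout. For large enough $\beta$, section 4.3 shows that a wrong string is returned. $\square$
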